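# Cost Ratio Thresholds for Nearly Linear Submodular Maximization under Multiple Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization under $d$ knapsack constraints, where $d\ge2$ is fixed and each constraint has max/min cost ratio at most a fixed number $r$. We ask for the best approximation ratio attainable with $n^{1+o(1)}$ value queries. For $r=1$ the answer is the classical $1-1/e$. We prove that it is exactly $5/9$ for every $1<r<2$ and every $d\ge2$. For $r>2$ and $d\ge3$ it drops again. It is exactly $1/2$ if only feasible sets may be queried. With unrestricted queries it is at least $31/60$ and strictly below $5/9$, so infeasible queries provably help. Our algorithms are deterministic and combinatorial, and come within any fixed $\varepsilon>0$ of the stated guarantees with $O(n\log^d n)$ queries. Our hardness results hold for randomized algorithms: exceeding a stated limit by $\varepsilon$ takes $\Omega(n^{1+\gamma})$ queries for some $\gamma=\gamma(\varepsilon)>0$.

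**CCS Concepts:** • Mathematics of computing → Submodular optimization and polymatroids.

**Keywords:** submodular maximization; knapsack constraints; cost ratio; query complexity; approximation ratio

## 1 Introduction

Selecting a representative subset often consumes several resources at once, such as processing time, memory and bandwidth. Let $V$ be a ground set of size $n$, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular. We are given modular cost functions $c_1,\dots,c_d$ and budgets $b_1,\dots,b_d$. A set $S$ is *feasible* if $c_u(S)\le b_u$ for all $u$, and the goal is a feasible set of maximum value. Costs are explicit, while $f$ is accessed through value queries.

For one budget, Sviridenko [15] obtains the optimal ratio $1-1/e$ with $O(n^5)$ queries. Feldman et al. [7] reduce this to $O(n^4)$, and Jiang et al. [10] to $O(n^2)$. Simple algorithms with nearly linear query complexity attain $1/2-\varepsilon$ [13, 17]. Ene and Nguyen [6] attain $1-1/e-\varepsilon$ in nearly linear time, and leave open whether their method extends to several budgets. The same guarantee is now known for a matroid constraint [16].

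For $d$ budgets, Kulik et al. [12] attain $1-1/e-\varepsilon$ in time $n^{\mathrm{poly}(d/\varepsilon)}$. The nearly linear algorithm of Li et al. [13] allows arbitrary costs, but its ratio decays like $1/d$.

Cheng and Tang [5] propose to classify single-budget instances by their *cost ratio* $r$, the largest cost divided by the smallest. Scaling the smallest cost to 1, they obtain $5/9-\varepsilon$ with nearly linearly many queries in three regions of the $(r,b)$-plane. They also state that subquadratic deterministic combinatorial algorithms cannot beat $1/2$ when $\lfloor b/r\rfloor=1$. The function in that proof is not submodular: for any third element $a$, their element $\ell^\star$ has gain 0 on $\{a\}$ and gain 1 on $\{a,w^\star\}$. (Compare [17, Theorem 2.14], where submodularity is required only on feasible sets.) Lemma 2.6 below attains $2/3$ for every submodular objective under the constraints used in that proof.

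With one budget, the algorithm of [6] reaches $1-1/e-\varepsilon$ whatever the cost ratio. This leaves a basic question: *with several budgets, does the cost ratio determine what nearly linear algorithms can achieve?* We show that it does, and that the constants $5/9$ and $1/2$ of [5] become exact thresholds.

Scale the costs so that $c_u(v)\in[1,r]$ for all $u$ and $v$. Let $\alpha(d,r)$ be the supremum of the ratios that a randomized algorithm with $n^{1+o(1)}$ queries guarantees in expectation on all such instances. Define $\alpha_{\rm feas}(d,r)$ in the same way for algorithms that query only feasible sets, as greedy algorithms do.

**Contributions.** For fixed $d$ and $r$ we prove the last two rows of the following table (Theorem 2.12). The first row is the classical cardinality constraint [1, 14].

| Cost ratio | Budgets | $\alpha_{\rm feas}(d,r)$ | $\alpha(d,r)$ |
|---|---|---|---|
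| $r=1$ | $d\ge1$ | $1-1/e$ | $1-1/e$ |
| $1<r<2$ | $d\ge2$ | $5/9$ | $5/9$ |
| $r>2$ | $d\ge3$ | $1/2$ | in $[\,31/60,\ 5/9-1/3600\,]$ |

Thus a second budget and an arbitrarily small variation in costs lower the threshold from $1-1/e$ to $5/9$. While $r<2$, further budgets cost nothing more. With at least three budgets there is a second transition at $r=2$. Beyond it, the two oracle models separate.

The ratio $31/60$ is approached deterministically for every fixed $d$ and $r$. So the question in [5] of beating $1/2$ with subquadratically many queries has a positive answer for bounded cost ratio, even with many budgets.

We also fix a common budget $b$. If $d\ge2$, $\ell=\lfloor b/r\rfloor\ge2$ and $b>\ell+1$, the threshold is $1-1/e-\Theta(1/\ell)$. If moreover $\lfloor b\rfloor=\ell+1$, it equals the greedy guarantee of [5] (Theorem 2.13).

Several ingredients come from earlier work. On the hardness side, we use the hidden-set function of Nemhauser and Wolsey [14] and the standard encoding of an equation by two knapsack constraints (see [11]). The use of locally consistent functions on a sparse structure is inspired by Sherali–Adams gap constructions [4]. On the algorithmic side, we use cost classes as in [9], non-oblivious local search [8], the differential inequality of continuous greedy [3], thresholding [1] and range trees [2].

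## 2 Theoretical Results

We write $f(v\mid S)=f(S\cup\{v\})-f(S)$ and $f(v)=f(\{v\})$. Without loss of generality, $f(\emptyset)=0$ and every singleton is feasible. In the analysis we scale $f$ so that an optimal set $OPT$ has value 1. For every $S\subseteq V$,

$$1\le f(S)+\sum_{o\in OPT}f(o\mid S).\tag{1}$$

Asymptotic notation hides dependence on $d$, $r$, $\varepsilon$ and other fixed parameters.

### 2.1 Hardness Results

Our instances have superlinearly many feasible $k$-sets, and all other feasible sets are smaller. One $k$-set is valuable. The others consist of nearly redundant elements, and each query can test only a constant number of them.

Fix integers $k\ge3$ and $\rho\ge1$. Split $V$ into parts $V_1,\dots,V_k$ whose sizes differ by at most one. Given labels $h:V\to\mathbb Z$, a *block* is a $k$-set whose labels sum to zero. It is *transversal* if it meets every part.

A path is a sequence of elements in which any two consecutive elements lie in a common block. Let $\mathrm{dist}$ be the resulting distance, and let $\mathrm{dist}_O$ be the distance when block $O$ may not be used. Call $O$ *isolated* if its elements are at pairwise $\mathrm{dist}_O$ greater than $4\rho+1$.

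Let $\mathcal O$ be the family of isolated transversal blocks. We write its members as $O=\{o_1,\dots,o_k\}$ with $o_i\in V_i$. A set $S$ *exposes* $O$ if there are $v,v'\in S$ and $i\ne j$ with $\mathrm{dist}_O(v,o_i)\le\rho$ and $\mathrm{dist}_O(v',o_j)\le\rho$.

**Lemma 2.1.** *Let $\gamma=1/(4\rho+2)$. There are labels for which $|\mathcal O|=\Omega(n^{1+\gamma})$. Every set $S$ exposes at most $(2\rho+1)|S|^2$ members of $\mathcal O$.*

*Proof.* Draw the labels independently and uniformly from $\{-N,\dots,N\}$, where $N=\lceil n^{k-1-\gamma}\rceil$. A fixed $k$-set is a block with probability $\Omega(1/N)$. Indeed, with constant probability its first $k-1$ labels have absolute value at most $N/k$, and then one value of the last label works. The expected number of transversal blocks is therefore $\Omega(n^{1+\gamma})$.

Suppose a block $O$ is not isolated. Among all paths that avoid the block $O$ and join two distinct elements of $O$, take a shortest one, $z_0,\dots,z_t$. Then $t\le4\rho+1$. Let $B_i$ be the block used between $z_{i-1}$ and $z_i$.

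By minimality, $z_i\notin B_1\cup\dots\cup B_{i-1}$. Also, $O$ has an element outside all the $B_i$. For $t=1$ this holds because $O\ne B_1$. For $t\ge2$, a third element of $O$ lying in $B_i$ would give paths of lengths $i$ and $t-i+1$ to $z_0$ and $z_t$, and one of these lengths is below $t$.

Hence each set in the sequence $B_1,\dots,B_t,O$ has an element outside the earlier sets. A fixed sequence with this property consists of blocks with probability at most $N^{-(t+1)}$. The union of the sequence has at most $(t+1)(k-1)$ elements, so there are $O(n^{(t+1)(k-1)})$ sequences to consider. The expected number of non-isolated blocks is thus $\sum_{t\le4\rho+1}O(n^{\gamma(t+1)})=O(n)$. This proves the first claim.

For the second claim, fix a shortest path for each connected pair $v,v'$. If the pair exposes $O\in\mathcal O$ through $o_i$ and $o_j$, this path has length at most $2\rho+1$. It must use the block $O$, since otherwise $\mathrm{dist}_O(o_i,o_j)\le4\rho+1$. So each pair exposes at most $2\rho+1$ members of $\mathcal O$. □

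The next lemma allows us to construct objectives only approximately, and only on small sets. Given $\varepsilon\in(0,1)$, let $L=\lceil4k/\varepsilon^2\rceil$ and $\psi(s)=\varepsilon\sqrt{s/k}$. Choose $\delta\in(0,1)$ so that $4\delta$ is below the absolute value of every first and second difference of $\psi$ on $\{0,\dots,L+1\}$.

Call $g:2^V\to\mathbb R$ *good* if $g(\emptyset)=0$ and, for each $T$ with $|T|\le L+1$, its restriction to $2^T$ is pointwise within $\delta$ of a non-negative monotone submodular function. For any $g$, define

$$\hat g(S)=\begin{cases}\min\{1,\ g(S)+\psi(|S|)\}&\text{if }|S|<L,\\ 1&\text{otherwise.}\end{cases}$$

**Lemma 2.2.** *If $g$ is good, then $\hat g$ is non-negative, monotone and submodular.*

*Proof.* Let $|T|\le L+1$. By the choice of $\delta$, the function $F(S)=g(S)+\psi(|S|)$ is monotone and submodular on $2^T$. It is at least $2-\delta>1$ on sets of size $L$ or $L+1$. Hence $\hat g=\min\{1,F\}$ on $2^T$, and this function is monotone and submodular.

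It suffices to check both properties on the sets $S$, $S\cup\{v\}$, $S\cup\{v'\}$ and $S\cup\{v,v'\}$. If $|S|<L$, they lie in one such $T$. Otherwise all four have value 1. Finally, $\hat g(\emptyset)=0$ gives non-negativity. □

Below, the *permitted* queries are either all sets or all feasible sets.

**Lemma 2.3.** *Take labels from Lemma 2.1. Suppose every member of $\mathcal O$ is feasible and no feasible set has more than $k$ elements. Suppose functions $g_0$ and $g_O$, for $O\in\mathcal O$, satisfy:*

1. *$g_O$ is good and $g_O(O)=1$;*
2. *$g_O(S)=g_0(S)$ for every permitted $S$ that does not expose $O$;*
3. *$g_0(S)\le\beta$ for every feasible $S$.*

*Then a randomized algorithm making at most $Q$ permitted queries has expected ratio at most $\beta+\varepsilon+O((Q+1)/n^{1+\gamma})$ on some objective $\hat g_O$.*

*Proof.* Each $\hat g_O$ is a valid objective with optimum 1. Fix the random bits and run the algorithm against $\hat g_0$. Stop it if it exceeds $Q$ queries or attempts a forbidden query. Count its output as one more query.

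Queries of size at least $L$ have answer 1 under all our functions. The remaining queries expose $O(Q+1)$ members of $\mathcal O$ in total. For every other $O$, the run against $\hat g_O$ is identical, and its output has value at most $\beta+\varepsilon$. Average over the random bits and a uniform $O\in\mathcal O$. □

**Theorem 2.4.** *Let $d\ge2$, and let $k\ge3$ be an integer with $b/r<k<b$. For every $\varepsilon>0$ there is $\gamma>0$ such that expected ratio $1-(1-1/k)^{k-1}+\varepsilon$ requires $\Omega(n^{1+\gamma})$ queries on instances with costs in $[1,r]$ and all budgets equal to $b$.*

*Proof.* Set $c_1(v)=b/k+\kappa h(v)$ and $c_2(v)=b/k-\kappa h(v)$. Further constraints repeat the first. For sufficiently small $\kappa>0$, all costs lie in $[1,r]$, and the feasible sets are exactly the blocks and the sets of size below $k$.

Let $q=1-1/k$, $R=\lceil3(L+k+1)^2/\delta\rceil$ and $\rho=3^R$. For $1\le j\le R$, form a graph on $S$ by joining elements at $\mathrm{dist}$ at most $3^j$, and let $p_j(S)$ be its number of components. Define $p_j^O(S)$ in the same way using $\mathrm{dist}_O$. Let $a_j^O(S)$ count the elements of $O$ within $\mathrm{dist}_O$ at most $3^j$ of $S$. Put

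$$g_0(S)=\frac1R\sum_{j=1}^R\bigl(1-q^{p_j(S)}\bigr),\qquad g_O(S)=\frac1R\sum_{j=1}^R\Bigl[1-\Bigl(1-\frac{a_j^O(S)}k\Bigr)q^{\,p_j^O(S)-a_j^O(S)}\Bigr].$$

We verify the three conditions of Lemma 2.3.

*Condition 1.* Clearly $g_O(\emptyset)=0$ and $g_O(O)=1$. Fix $T$ with $|T|\le L+1$. Call $j$ *clean* if no pair in $T\cup O$ has $\mathrm{dist}_O$ in $(3^j,3^{j+1}]$. At most $(L+k+1)^2$ indices are not clean.

For clean $j$, being within $\mathrm{dist}_O$ at most $3^j$ is an equivalence relation on $T\cup O$. The elements of $O$ lie in distinct classes. Assign to these $k$ classes disjoint events of probability $1/k$. Assign to every other class an independent event of probability $1/k$. For $S\subseteq T$, the $j$th term of $g_O(S)$ is the probability of the union of the events of the classes that $S$ meets. This term is therefore non-negative, monotone and submodular on $2^T$.

Every term has absolute value at most 3, because $q^{-k}<4$. Deleting the terms that are not clean changes $g_O$ by at most $\delta$. So $g_O$ is good.

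*Condition 2.* Suppose $S$ does not expose $O$. No shortest path of length at most $\rho$ between elements of $S$ uses the block $O$, since its endpoints would expose $O$. Hence $p_j^O(S)=p_j(S)$. Also $a_j^O(S)\in\{0,1\}$, and in both cases the $j$th term equals $1-q^{p_j(S)}$.

*Condition 3.* A block has $p_j=1$, and every other feasible set has $p_j\le k-1$. So we may take $\beta=1-q^{k-1}$.

Apply Lemma 2.3 with $\varepsilon/2$ in place of $\varepsilon$. □

For $k=3$ the bound is $5/9$, and for every $r>1$ a suitable $b$ exists. When $r>2$, three budgets can also forbid taking two elements from the same part.

**Theorem 2.5.** *Let $d\ge3$ and $r>2$. For every $\varepsilon>0$ there is $\gamma>0$ such that each of the following requires $\Omega(n^{1+\gamma})$ queries, even with a common budget $b$ satisfying $\lfloor b/r\rfloor=1$:*

1. *expected ratio $1/2+\varepsilon$, if only feasible sets may be queried;*
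2. *expected ratio $5/9-1/3600+\varepsilon$, with unrestricted queries.*

*Proof.* Let $k=3$. Choose $y$ with $\max\{2,r-2\}<y<r$, and $x$ with $1<x<y/2$. Put $b=y+2x$, so that $r<b<2r$. An element of $V_i$ has cost $y$ in constraint $i$, and cost $x$ in the other two of the first three constraints. Then add $\kappa h$ to $c_1$ and subtract it from $c_2$. Further constraints repeat the first.

For small $\kappa>0$, the nonempty feasible sets are exactly the singletons, the pairs from different parts, and the transversal blocks. In both parts we apply Lemma 2.3 with $\varepsilon/2$.

*(1)* Let $\rho=\lceil1/\delta\rceil$. Let $g_0$ equal $0$ on $\emptyset$, $1/3$ on singletons, and $1/2$ on all larger sets.

For $O\in\mathcal O$ and $1\le j\le\rho$, we define a coverage function on six points $1,2,3,1',2',3'$, each of weight $1/6$. An element is *near* $o_i$ if its $\mathrm{dist}_O$ from $o_i$ is at most $j$. It is *ordinary* if it is near none of them. Elements cover the following points.

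| | in $V_1$ | in $V_2$ | in $V_3$ |
|---|---|---|---|
| ordinary | $\{2,3\}$ | $\{1,3\}$ | $\{1,2\}$ |
| near $o_1$ | $\{1,1'\}$ | $\{1,3\}$ | $\{3,1'\}$ |

The rows for $o_2$ and $o_3$ are obtained by shifting all indices cyclically. Let $C_O$ be the average of these $\rho$ coverage functions. Then $C_O(O)=1$, and singletons have value $1/3$.

Any two entries from different columns of the table share exactly one point. So a feasible pair that does not expose $O$ has value exactly $1/2$.

Now take a transversal block $B\ne O$. It comes within $\mathrm{dist}_O$ at most $\rho$ of at most one $o_i$, and the distances of its elements from that $o_i$ differ by at most one. Hence, for all but at most one $j$, its elements use a single row. Each row covers three points, so $|C_O(B)-1/2|\le1/\rho\le\delta$.

Let $g_O$ equal $1/2$ on transversal blocks other than $O$, and $C_O$ elsewhere. Then $g_O$ is good, and Lemma 2.3 applies to feasible queries with $\beta=1/2$.

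*(2)* For $m\in\mathbb Z_{\ge0}^3$, write $|m|=m_1+m_2+m_3$, and let $\mathbf 1_i$ be the $i$th unit vector. Set $\omega(m)=0$ if $|m|\le1$, $\omega(m)=1$ if $m$ is a permutation of $(1,1,0)$, and $\omega(m)=-2$ otherwise. For $A\subseteq\{1,2,3\}$, define

$$G(m)=\Bigl(\frac23\Bigr)^{|m|}\Bigl(1+\frac{\omega(m)}{400}\Bigr),\qquad H_i(m)=G(m)-G(m+\mathbf 1_i),\qquad K_A(m)=G(m)-\sum_{i\in A}H_i(m).$$

We have $\sum_i\omega(m+\mathbf 1_i)\le3\omega(m)$ for every $m$. Therefore $K_{\{1,2,3\}}\le0$.

Each $H_i$, and each $K_A$ with $|A|\le2$, has the form $(2/3)^{|m|}(\xi+\zeta(m))$, with a constant $\xi\ge1/3$ and $|\zeta|\le1/80$. Such a function is positive and decreasing. Its second differences, including the mixed ones, are positive, because $\xi/9-(5/3)^2/80>0$.

Define $t_O(S)=1-\max\{0,K_A(m)\}$, where $A=\{i:o_i\in S\}$ and $m_i=|(S\setminus O)\cap V_i|$. The gain of $o_i\notin S$ is $H_i(m)$ if $|A|\le1$. If $|A|=2$, it is $K_A(m)\le H_i(m)$. In both cases it is non-negative and does not increase as $S$ grows. The gain of an element outside $O$ is non-negative and does not increase with $m$. These statements cover every pair of elements, so $t_O$ is monotone and submodular. Also $t_O(\emptyset)=0$ and $t_O(O)=1$.

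If $|S\cap O|\le1$, then $t_O(S)$ equals

$$t_0(S):=1-G(|S\cap V_1|,|S\cap V_2|,|S\cap V_3|).$$

A feasible pair has $t_0=5/9-1/900$.

Take $\rho$, $g_0$ and $g_O$ from the proof of Theorem 2.4 with $k=3$. The mixtures $\frac34g_0+\frac14t_0$ and $\frac34g_O+\frac14t_O$ satisfy conditions 1 and 2 of Lemma 2.3 for unrestricted queries. The first mixture equals $1/3$ on singletons, is at most $5/9-1/3600$ on feasible pairs, and is at most $1/2$ on blocks. Lemma 2.3 completes the proof. □

### 2.2 Selecting from Cost Classes

We now give algorithms for each possible size of $OPT$, and one for large budgets. A single element is handled by taking the best singleton.

**Lemma 2.6.** *If $|OPT|=2$, ratio $2/3$ is attainable deterministically with $O(n\log^dn)$ feasible queries, for arbitrary costs.*

*Proof.* Sort $V$ by each cost. For $x\in V$, the elements $y$ with $c_u(y)\le b_u-c_u(x)$ form a prefix of the $u$th order. Decompose this prefix into $O(\log n)$ dyadic intervals.

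Let $I$ be a tuple of dyadic intervals, one from each order. Let $B_I$ contain the elements lying in all of them. Let $A_I$ contain the elements $x$ whose $d$ decompositions use all of them. Every pair in $A_I\times B_I$ is feasible, and every feasible pair occurs in such a product. Moreover, $\sum_I(|A_I|+|B_I|)=O(n\log^dn)$.

For each nonempty product, take the best singletons $x\in A_I$ and $y\in B_I$. Evaluate all pairs in $\{x\}\times B_I$ and $A_I\times\{y\}$. Let $\Lambda$ be the best value found. If $OPT=\{o,o'\}$ with $o\in A_I$ and $o'\in B_I$, then $f(x)+f(y)\ge1$. By (1),

$$1\le f(\{x,y\})+f(o\mid\{y\})+f(o'\mid\{x\})\le3\Lambda-f(x)-f(y)\le3\Lambda-1.\qquad\square$$

Next suppose $\min_ub_u\le b_0$ for a constant $b_0$. Then $OPT=\{o_1,\dots,o_k\}$ has $k\le b_0$. Fix an integer $K\ge b_0$. If $r<2$, also require $K\ge3/(2-r)$.

Round all costs up to multiples of $1/K$. A *class* consists of the elements with a given rounded cost vector, so there are $O(1)$ classes. A *pattern* is a sequence $(W_1,\dots,W_k)$ of nonempty classes, with repetitions allowed. It is *correct* if $o_i\in W_i$ for all $i$.

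For a correct pattern, any choice of one element from each of $k-1$ positions is feasible. Indeed, its cost in constraint $u$ is at most

$$c_u(OPT)-1+(k-1)/K\le b_u.\tag{2}$$

For a tuple $x\in W_1\times\dots\times W_k$, write $x_T=\{x_i:i\in T\}$. For $s\le k-1$, let $\varphi_s$ be the average of $f(x_T)$ over $|T|=s$. Let $\Delta=\max_vf(v)\le1$. The following local search keeps $k$ elements but never evaluates all $k$ positions together.

**Algorithm 1** Drop-One Local Search (DLS)

Input: a pattern, weights $w_1,\dots,w_{k-1}\ge0$, and $\varepsilon'>0$

```
1: choose any x in W_1 × ... × W_k;  let Φ(x) = Σ_s w_s φ_s / s
2: while replacing some x_i by an element of W_i raises Φ by more than ε'Δ do
3:     make that replacement
4: return the best set x_T with |T| = k − 1
```

**Lemma 2.7.** *Let $3\le k\le b_0$. With suitable weights and $\varepsilon'$, DLS on a correct pattern makes $O(n)$ feasible queries and attains ratio $\beta_k-\varepsilon$, where*

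$$\beta_3=\tfrac12,\qquad\beta_5=\tfrac59,\qquad\beta_k=1-e^{-(k-1)/k}\ \text{ otherwise}.$$

*For $k=3$ and $k=5$, $\beta_k$ also exceeds $1-e^{-(k-1)/k}$.*

*Proof.* Since $0\le\Phi\le\Delta\sum_sw_s$, there are $O(1)$ iterations, each using $O(n)$ queries. All queries are feasible by (2).

Consider the final tuple. For $1\le s\le k-1$, let $\delta_s=\varphi_s-\varphi_{s-1}$. This is the average of $f(x_i\mid x_T)$ over $|T|=s-1$ and $i\notin T$, so it is non-increasing in $s$. Let $\delta_s^*$ be the corresponding average of $f(o_i\mid x_T)$. Put $\delta_0=\delta_0^*=0$, $\delta_k=\delta_{k-1}$ and $\delta_k^*=\delta_{k-1}^*$.

The changes in $\varphi_s$ caused by the $k$ separate replacements $x_i\to o_i$ sum to $s(\delta_s^*-\delta_s)$. Local optimality therefore gives

$$\sum_{s=1}^{k-1}w_s(\delta_s^*-\delta_s)\le k\varepsilon'.\tag{3}$$

Average (1) over $S=x_T$ with $|T|=s$. For $i\in T$, use $f(o_i\mid x_T)\le f(o_i\mid x_{T\setminus\{i\}})$. For $s=k-1$ and $i\notin T$, bound $f(o_i\mid x_T)$ by first deleting a uniformly random index from $T$. This yields

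$$1\le\varphi_s+s\delta_s^*+(k-s)\delta_{s+1}^*\qquad(0\le s\le k-1).\tag{4}$$

Write $E_s=\varphi_s+s\delta_s+(k-s)\delta_{s+1}$. Given multipliers $\lambda_0,\dots,\lambda_{k-1}\ge0$, choose the weights $w_s$ as the coefficients of $\delta_1,\dots,\delta_{k-1}$ in $\sum_s\lambda_s(s\delta_s+(k-s)\delta_{s+1})$. Combining (3) and (4),

$$\sum_s\lambda_sE_s\ge\sum_s\lambda_s-k\varepsilon'.\tag{5}$$

The output has value at least $\varphi_{k-1}$. It remains to choose the multipliers and take $\varepsilon'$ small.

For $k=3$, use $E_1=2\varphi_2$, which gives $1/2$.

For $k=5$, we have $E_0=5\delta_1$, $E_2=\delta_1+3\delta_2+3\delta_3$ and $E_4=\delta_1+\delta_2+\delta_3+6\delta_4$. Thus $2E_0+5E_2+3E_4=18\varphi_4$, which gives $10/18=5/9$.

For general $k$, put $\varphi_k=\varphi_{k-1}+\delta_k$ and $E_k=\varphi_k+k\delta_k\ge E_{k-1}$. Let

$$\tau=\frac{k-1}k,\qquad P_s(t)=\binom ks t^s(1-t)^{k-s},\qquad\mu_s=\int_0^\tau e^tP_s(t)\,dt.$$

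Take $\lambda_s=\mu_s$ for $s\le k-2$, and $\lambda_{k-1}=\mu_{k-1}+\mu_k$. The polynomial $F(t)=\sum_{s=0}^kP_s(t)\varphi_s$ satisfies $F+F'=\sum_{s=0}^kP_sE_s$ and $F(0)=0$. Hence (5) gives

$$e^\tau F(\tau)=\sum_{s=0}^k\mu_sE_s\ge e^\tau-1-k\varepsilon'.$$

The sequence $\varphi_s$ is concave, and the distribution $(P_s(\tau))_s$ has mean $k-1$. By Jensen's inequality, $\varphi_{k-1}\ge F(\tau)\ge1-e^{-\tau}-k\varepsilon'$. □

Only $\beta_3$ and $\beta_4$ are below $5/9$. When $r<2$, we improve them by using a position twice.

**Lemma 2.8.** *Let $r<2$. On a correct pattern, $O(n)$ feasible queries give ratio $5/9$ for $k=3$ and $9/16$ for $k=4$.*

*Proof.* For $k=3$, two elements of $W_i$ cost at most $2c_u(o_i)+2/K\le c_u(o_i)+2\le b_u$. Together with (2), this makes every pair in $\bigcup_iW_i$ feasible. Two greedy steps on this union give $1-(2/3)^2=5/9$.

For $k=4$ and $i\ne j$, two elements of $W_i$ and one of $W_j$ cost at most

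$$2c_u(o_i)+c_u(o_j)+3/K\le c_u(o_i)+c_u(o_j)+2\le b_u.$$

So three elements are feasible whenever they use at least two positions. Take two greedy steps on $\bigcup_jW_j$, and let $i$ be a position containing the first element. Take a third greedy step on $\bigcup_{j\ne i}W_j$.

Let the gains be $\pi_1,\pi_2,\pi_3$. After two steps, the gain of $o_i$ is at most $\pi_2$. By (1),

$$\pi_1\ge\tfrac14,\qquad\pi_2\ge\tfrac14(1-\pi_1),\qquad\pi_1+2\pi_2+3\pi_3\ge1.$$

Therefore $\pi_1+\pi_2+\pi_3\ge(1+2\pi_1+\pi_2)/3\ge9/16$. □

For larger $r$, two elements from the same position may be infeasible. Querying such pairs still helps.

**Lemma 2.9.** *For $k=3$ and a correct pattern, $O(n)$ unrestricted queries give ratio $31/60$.*

*Proof.* Let $y_i$ be the best singleton in $W_i$, and let $y_i'\in W_i$ maximize $f(\{y_i,y_i'\})$. Put $Y_i=\{y_i,y_i'\}$ and $s_i=f(Y_i)$. Return the best pair $\{y,v\}$ with $y\in Y_i$, $v\in W_j$ and $i\ne j$. All these pairs are feasible by (2). Let $\Lambda$ be the returned value.

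Applying (1) to $\{y_i\}$ gives $1\le s_i+2(\Lambda-f(y_i))$. Since $\sum_if(y_i)\ge1$,

$$s_1+s_2+s_3\ge5-6\Lambda.\tag{6}$$

For $v\in W_j$ and $j\ne i$, submodularity gives

$$f(v\mid Y_i)\le f(\{y_i,v\})+f(\{y_i',v\})-f(v)-s_i\le2\Lambda-f(v)-s_i.$$

Let $(i,j,l)$ be a cyclic shift of $(1,2,3)$. Bounding $f(Y_i\cup Y_j\cup OPT)$ from above,

$$1\le s_i+\sum_{v\in(y_j,\,y_j',\,o_j,\,o_l)}f(v\mid Y_i)+f(o_i\mid Y_j)\le10\Lambda-3s_i-2s_j-1.$$

The last step uses $f(y_j)+f(y_j')\ge s_j$ and $f(o_1)+f(o_2)+f(o_3)\ge1$. Summing over the three shifts gives $6\le30\Lambda-5(s_1+s_2+s_3)$. With (6), this yields $60\Lambda\ge31$. □

**Lemma 2.10.** *For $\varepsilon\in(0,1/2)$ there is $b_0=b_0(d,r,\varepsilon)$ such that, whenever $\min_ub_u\ge b_0$, ratio $1-1/e-O(\varepsilon)$ is attainable deterministically with $O(n\log n)$ feasible queries. The constant in $O(\varepsilon)$ is absolute.*

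*Proof.* Let $b=\min_ub_u$, $\eta=\varepsilon/(8r)$ and $M=\lceil1/\varepsilon\rceil$. Here we form classes by rounding costs up to multiples of $\eta$. Let $J=O(1)$ be the number of possible rounded vectors. Put

$$b_0=4rJM/\eta,\qquad z=M\lceil\eta b/(4rJM)\rceil.$$

Then $2rJz\le\eta b$. A *plan* assigns each class $t$ a quota $k_t$, which is a multiple of $z$, so that the total rounded cost is within every budget. Since $\sum_tk_t\le b$, there are $O(1)$ plans.

There is $O'\subseteq OPT$ with $f(O')\ge1-\varepsilon$ and $c_u(O')\le b_u-2\eta b$ for all $u$. If $|OPT|\le b/(2r)$, take $O'=OPT$. Otherwise delete $\lceil2\eta b\rceil$ uniformly random elements. Each element is deleted with probability at most $6\eta r<\varepsilon$, so submodularity bounds the expected loss by $\varepsilon$.

Round the class counts of $O'$ up to multiples of $z$. The two roundings add at most $\eta b+2rJz\le2\eta b$ to each cost. So some plan has room for $O'$.

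For each plan, start from $\emptyset$ and perform $M$ rounds. In each round, add up to $k_t/M$ elements from each class $t$, as follows. Scan the class at thresholds $\Delta,(1-\varepsilon)\Delta,\dots$ while the threshold is at least $\varepsilon\Delta/n$. Accept an element when its gain reaches the threshold, and stop once $k_t/M$ elements have been accepted. This uses $O(n\log n)$ feasible queries in total.

Consider a plan with room for $O'$, and let $S$ be the set at the end of a round. If class $t$ fills its places at threshold $\tau$, it gains at least $\tau k_t/M$, and each of its elements has $(1-\varepsilon)f(v\mid S)\le\tau$. Otherwise each has $(1-\varepsilon)f(v\mid S)<\varepsilon\Delta/n$. Summing over classes, the round gains at least

$$\frac1M\sum_{o\in O'}\Bigl((1-\varepsilon)f(o\mid S)-\frac\varepsilon n\Bigr)\ge\frac{1-\varepsilon}M\bigl(Z-f(S)\bigr),\qquad\text{where }Z=f(O')-\frac\varepsilon{1-\varepsilon}.$$

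The final value is thus at least $\bigl(1-(1+(1-\varepsilon)/M)^{-M}\bigr)Z\ge1-1/e-O(\varepsilon)$. □

### 2.3 The Combined Algorithm and the Thresholds

Algorithm 2 tries all the preceding routines. Except in line 6, a run on a pattern is abandoned before it would query an infeasible set. This never happens on a correct pattern.

**Algorithm 2** Multi-Budget Selection (MBS)

Input: $\varepsilon$

```
1: take b_0 from Lemma 2.10, with ε reduced by a suitable constant factor
2: if min_u b_u ≥ b_0 then return the output of Lemma 2.10
3: record the best singleton and the output of Lemma 2.6
4: for each pattern of length k, where 3 ≤ k ≤ b_0, do
5:     run DLS;  if r < 2 and k ≤ 4, also run the routine of Lemma 2.8
6:     if k = 3 and infeasible queries are allowed, run the routine of Lemma 2.9
7: return the best feasible set found
```

**Theorem 2.11.** *For fixed $d$, $r$ and $\varepsilon$, MBS is deterministic and makes $O(n\log^dn)$ queries. Its ratio is at least:*

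1. *$5/9-\varepsilon$ with feasible queries, if $r<2$;*
2. *$1/2-\varepsilon$ with feasible queries, for every $r$;*
3. *$31/60-\varepsilon$ with unrestricted queries, for every $r$.*

*Proof.* There are $O(1)$ patterns, which gives the query bound. Large budgets are covered by Lemma 2.10. Otherwise, the best singleton and Lemmas 2.6–2.9 give the following ratios, up to $\varepsilon$.

| Size of $OPT$ | $\le2$ | $3$ | $4$ | $5$ | $\ge6$ |
|---|---|---|---|---|---|
| feasible queries | $2/3$ | $1/2$ | $>0.527$ | $5/9$ | $>0.565$ |
| feasible queries, $r<2$ | $2/3$ | $5/9$ | $9/16$ | $5/9$ | $>0.565$ |
| unrestricted queries | $2/3$ | $31/60$ | $>0.527$ | $5/9$ | $>0.565$ |

Each claim is the minimum of one row. □

**Theorem 2.12.** *Fix $d$ and $r$.*

1. *If $d\ge2$ and $1<r<2$, then $\alpha(d,r)=\alpha_{\rm feas}(d,r)=5/9$.*
2. *If $d\ge3$ and $r>2$, then $\alpha_{\rm feas}(d,r)=1/2$ and $31/60\le\alpha(d,r)\le5/9-1/3600$.*

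*Proof.* The guarantees follow from Theorem 2.11. The limit in (1) is Theorem 2.4 with $k=3$ and any $b\in(3,3r)$. The limits in (2) are Theorem 2.5. □

The same tools describe the dependence on the budget. Define $\alpha(d,r,b)$ like $\alpha(d,r)$, but with every budget equal to a fixed number $b$.

**Theorem 2.13.** *Let $d\ge2$, $\ell=\lfloor b/r\rfloor\ge2$ and $b>\ell+1$. Then*

$$1-e^{-\ell/(\ell+1)}\le\alpha(d,r,b)\le1-\Bigl(\frac\ell{\ell+1}\Bigr)^{\ell}.$$

*Hence $\alpha(d,r,b)=1-1/e-\Theta(1/\ell)$, with absolute constants. If $\lfloor b\rfloor=\ell+1$, the upper bound is an equality. All these statements also hold for feasible queries.*

*Proof.* The upper bound is Theorem 2.4 with $k=\ell+1$.

Any $\ell$ elements are feasible, so $\ell$ greedy steps use $O(n)$ feasible queries. By (1), they give ratio at least $1-(1-1/|OPT|)^\ell$. This is at least $1-1/e$ when $|OPT|\le\ell$. When $|OPT|\ge\ell+1$, apply Lemma 2.7 to all patterns, with $b_0=b$. This proves the lower bound.

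If $\lfloor b\rfloor=\ell+1$, then $|OPT|\le\ell+1$, and the greedy guarantee meets the upper bound. □

The last case shows that the guarantee of Greedy Power Density with $\theta=0$ [5, Theorem 2.2] is optimal there among nearly linear algorithms, once there are two budgets.

## 3 Conclusion

Under several budgets, the cost ratio controls what nearly linearly many queries can achieve. For two or more budgets, the threshold falls from $1-1/e$ to exactly $5/9$ when $1<r<2$. For three or more budgets and fixed $r>2$, it is exactly $1/2$ with feasible queries, and lies strictly between $1/2$ and $5/9$ with unrestricted queries.

Some cases remain open. We have not determined the exact unrestricted threshold for $r>2$. For $r=2$, and for two budgets with $r>2$, our results give only $1/2\le\alpha_{\rm feas}\le5/9$ and $31/60\le\alpha\le5/9$. The constants in MBS grow rapidly with $d$, $r$ and $1/\varepsilon$, and we make no claim about its practical speed. The exponents $\gamma$ in our hardness results are small, so these results establish a barrier for nearly linear algorithms, not for all subquadratic ones.

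## References

[1] Ashwinkumar Badanidiyuru and Jan Vondrák. 2014. Fast algorithms for maximizing submodular functions. In *SODA*. 1497–1514.

[2] Jon Louis Bentley. 1980. Multidimensional divide-and-conquer. *Communications of the ACM* 23, 4, 214–229.

[3] Gruia Calinescu, Chandra Chekuri, Martin Pál, and Jan Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40, 6, 1740–1766.

[4] Moses Charikar, Konstantin Makarychev, and Yury Makarychev. 2009. Integrality gaps for Sherali–Adams relaxations. In *STOC*. 283–292.

[5] Tong Cheng and Xueyan Tang. 2026. Cost Ratio Aware Algorithm for Representative Subset Selection. In *WWW*. doi:10.1145/3774904.3792869.

[6] Alina Ene and Huy L. Nguyen. 2019. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. In *ICALP*. 53:1–53:12. arXiv:1709.09767.

[7] Moran Feldman, Zeev Nutov, and Elad Shoham. 2022. Practical budgeted submodular maximization. *Algorithmica* 85, 5, 1332–1371.

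[8] Yuval Filmus and Justin Ward. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43, 2, 514–542.

[9] Anupam Gupta, Viswanath Nagarajan, and R. Ravi. 2015. Robust and MaxMin optimization under matroid and knapsack uncertainty sets. *ACM Transactions on Algorithms* 12, 1.

[10] Zheyu Jiang, Siyuan Chen, Hongxiang Zhang, Wenguo Yang, and Shengminjie Chen. 2026. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633.

[11] Ariel Kulik and Hadas Shachnai. 2010. There is no EPTAS for two-dimensional knapsack. *Information Processing Letters* 110, 16, 707–710.

[12] Ariel Kulik, Hadas Shachnai, and Tami Tamir. 2013. Approximations for monotone and nonmonotone submodular maximization with knapsack constraints. *Mathematics of Operations Research* 38, 4, 729–739.

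[13] Wenxin Li, Moran Feldman, Ehsan Kazemi, and Amin Karbasi. 2022. Submodular maximization in clean linear time. In *NeurIPS*. arXiv:2006.09327.

[14] George L. Nemhauser and Laurence A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3, 3, 177–188.

[15] Maxim Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters* 32, 1, 41–43.

[16] Tatsuya Terao. 2026. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021.

[17] Grigory Yaroslavtsev, Samson Zhou, and Dmitrii Avdiukhin. 2020. "Bring Your Own Greedy"+Max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*. 3263–3274. arXiv:1910.05646.
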